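# How small a residual microstructure noise can be detected? Optimal limit theory under random observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study prices whose microstructure noise is a parametric function of limit order book variables plus a small residual. Clinet and Potiron (2019) estimate the parameter at rate $n$ and the residual variance at rate $n^{3/2}$. We show that these rates are not optimal in general, and derive the optimal ones from the law of the durations. Under Poisson sampling and no residual noise, they are $n\sqrt{\log n}$ and $n^2$. One estimator attains the optimal rates at all small noise levels, and we give its joint central limit theory and efficiency. We also find the exact detection boundary of the residual noise for every duration law.

## 1 Introduction

When the efficient price is observed, its volatility can be estimated at rate $n^{1/2}$. Market microstructure noise lowers this rate to $n^{1/4}$ (Gloter and Jacod, 2001). Part of the noise, however, can be read from the limit order book, as in Roll (1984). This suggests the model

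$$
\underbrace{Z_{t_i}}_{\text{observed price}}=\underbrace{X_{t_i}}_{\text{efficient price}}+\underbrace{\phi(Q_i,\theta_0)}_{\text{explicative part}}+\underbrace{a_n\xi_i}_{\text{residual noise}}. \tag{1.1}
$$

Li, Xie and Zheng (2016) estimate $\theta_0$ at rate $n$ when the residual is small, and Chaker (2017) treats linear $\phi$. The closest work to ours is Clinet and Potiron (2019), hereafter CP. Their Theorem 3.1 is a joint central limit theorem for quasi-maximum likelihood estimators of volatility, $\theta_0$ and $a_n^2$, with rates $(n^{1/2},n,n^{3/2})$, when $na_n^2$ is constant. They deduce a Hausman test which is consistent against $a_n^2\asymp n^{-1}$.

That test builds on Aït-Sahalia and Xiu (2019), who study local power under regular sampling, where the critical variance is of order $n^{-3/2}$. Clinet and Potiron (2021a) select $\phi$, and Clinet and Potiron (2021b) develop plug-in estimators from the rate $n$. Da and Xiu (2021) give inference on volatility that is uniform in the size of the noise.

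CP allow random observation times, but their likelihood treats all durations as equal. This is costly. Over a very short duration the efficient price barely moves, so the return reveals the noise almost exactly.

Our first contribution is a joint limit theory which uses this information, for any bounded sequence $na_n^2$. Let $U$ be the standardized duration. The optimal rates in the absence of residual noise are as follows.

| $\mathbb P(U\le u)$ as $u\to0$ | rate for $\theta_0$ | rate for $a_n^2$ |
|---|---|---|
| $\mathbb EU^{-2}<\infty$ | $n$ | $n^{3/2}$ |
| $\asymp u^2$ | $n$ | $n^{3/2}\sqrt{\log n}$ |
| $\asymp u^\nu$, $1<\nu<2$ | $n$ | $n^{1+1/\nu}$ |
| $\asymp u$ (Poisson sampling) | $n\sqrt{\log n}$ | $n^2$ |
| $\asymp u^\nu$, $\nu<1$ | $n^{(1+1/\nu)/2}$ | $n^{1+1/\nu}$ |

The Poisson row is the case used in CP's simulations. Where the rates of CP cannot be improved, we improve the asymptotic variance. Their bias due to jumps also disappears.

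Our second contribution is the detection boundary. For every law of $U$, the residual noise can be detected consistently if and only if

$$
n\,\mathbb E\Big(\frac{na_n^2}{U+na_n^2}\Big)^2\to\infty .
$$

Our third contribution is a set of matching lower bounds, for the rates, the asymptotic variance and the local power. As far as we know, these results are new even when $\phi=0$.

Several tools are borrowed. Likelihoods with random durations appear in Aït-Sahalia, Mykland and Zhang (2005) and Ogihara (2018), for a fixed noise variance. Blockwise likelihood weights come from Gloter and Jacod (2001) and Reiß (2011). We also use the estimator of Zhou (1996), the truncation of Mancini (2009), Le Cam's rounding of preliminary estimators, and a selection rule in the spirit of Lepski (1990).

Section 2 sets out the model and Section 3 the limit theory. Tests are in Section 4 and lower bounds in Section 5. Section 6 concludes, and the Appendix contains the proofs.

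## 2 Model

We observe (1.1), the times $0=t_0<\dots<t_N\le1$, and the variables $Q_i$.

### The efficient price

On a space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le1},\mathbb P)$ with $\mathcal F=\mathcal F_1$,

$$dX_t=\mathsf b_t\,dt+\sigma_t\,dW_t+dJ_t .$$

The drift is locally bounded, and $J$ is piecewise constant with finitely many jumps. The process $c=\sigma^2$ is an Itô semimartingale with locally bounded characteristics, and $\inf_t\sigma_t>0$. Our volatility target is $C=\int_0^1c_t\,dt$. CP target the quadratic variation, which equals $C$ when $J=0$.

### The observation times

As in CP,

$$\delta_i:=n(t_i-t_{i-1})=\alpha_{t_{i-1}}U_i .$$

Here $\alpha$ is càdlàg with $\inf_t\alpha_t>0$. The $U_i>0$ are i.i.d. copies of $U$, with mean one and all positive moments finite. Poisson sampling means that $U$ is exponential.

### The information

The sequence $(Q_i)$ is stationary and ergodic. The parameter $\theta_0$ is interior to a compact convex set $\Theta\subset\mathbb R^d$. The function $\phi$ is $C^2$ in $\theta$, and $\sup_\theta(|\partial_\theta\phi|+|\partial^2_\theta\phi|)(Q_0,\theta)$ has all moments. Put

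$$\mu_i(\theta)=\phi(Q_i,\theta)-\phi(Q_{i-1},\theta),\qquad \dot\mu_i=\partial_\theta\mu_i(\theta_0),\qquad \Pi=\mathbb E\,\dot\mu_1\dot\mu_1^T .$$

We assume that $\Pi$ is positive definite and that $\mathbb E(\mu_1(\theta)-\mu_1(\theta_0))^2>0$ for $\theta\ne\theta_0$.

We take $\alpha$ and $(Q_i)$ to be $\mathcal F_0$-measurable. This is an exogeneity condition: $W$ remains a Brownian motion when they are known. CP's proofs use the same property.

### The residual noise

The $\xi_i$ are i.i.d., centered, with variance one and a finite fourth moment. The sequences $(U_i)$, $(\xi_i)$ and the field $\mathcal F$ are independent. We write $a_n^2=\eta_n/n$, where $\eta_n\ge0$ and $\sup_n\eta_n<h_{\max}$ for a known constant $h_{\max}$. The null hypothesis is $\mathcal H_0:\eta_n=0$.

## 3 Limit theory under small residual noise

### 3.1 The critical noise level

For $h>0$ and $p=1,2$, define

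$$g_p(h)=\mathbb E(U+h)^{-p},\qquad I_n(h)=nh^2g_2(h).$$

Let $\eta_n^*$ solve $I_n(\eta_n^*)=1$, and put $\bar\eta_n=\eta_n\vee\eta_n^*$. Jensen's inequality gives $\eta_n^*=O(n^{-1/2})$. Except in Theorem 4.1, we assume the following.

**(D)** There are $K,\gamma>0$ such that $I_1(xh)\le Kx^\gamma I_1(h)$ for $0<x,h\le1$.

This holds if $\mathbb EU^{-2}<\infty$, or if $\mathbb P(U\le u)\asymp u^\nu$ near zero for some $\nu>0$. Since also $I_n(xh)\ge x^2I_n(h)$, we have $I_n(\eta_n)\to\infty$ if and only if $\eta_n/\eta_n^*\to\infty$.

### 3.2 The estimators

Let $k=\lfloor n^{2/5}\rfloor$. Block $b$ consists of the returns with indices

$$\mathcal B_b=\{b(k+1)+1,\dots,b(k+1)+k\}.$$

One return is left out between blocks, so that they share no noise variable. Put $s_b=t_{b(k+1)}$ and $\tau_b=s_{b+1}-s_b$. We use the blocks with $s_{b+1}\le1$.

Let $\nabla$ be the $k\times(k+1)$ first-difference matrix and $L=\nabla\nabla^T$. With $\tilde Y_i(\theta)=Z_{t_i}-Z_{t_{i-1}}-\mu_i(\theta)$, set

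$$
D_b=\operatorname{diag}(\delta_i)_{i\in\mathcal B_b},\quad \Gamma_b=D_b^{-1/2}\nabla,\quad \Lambda_b=\Gamma_b\Gamma_b^T,\quad z_b(\theta)=\Big(\frac{\tilde Y_i(\theta)}{\sqrt{t_i-t_{i-1}}}\Big)_{i\in\mathcal B_b}.
$$

The covariance of $z_b(\theta_0)$ is close to $c_{s_b}+\eta_n\Lambda_b$, where scalars stand for multiples of the identity. For working values $(c,h)$, define

$$
R_b=(c+h\Lambda_b)^{-1},\quad P_b=\frac{R_b^2}{\operatorname{tr}R_b^2},\quad m_b=\operatorname{tr}P_b\Lambda_b,\quad A_b=R_b^2(\Lambda_b-m_b),\quad j_b=\operatorname{tr}A_b\Lambda_b .
$$

Then $\operatorname{tr}P_b=1$, $\operatorname{tr}A_b=0$ and $j_b=\operatorname{tr}R_b^2(\Lambda_b-m_b)^2$.

**Step 1.** Minimize $\sum_i\tilde Y_i(\theta)^2$ and round the minimizer to the lattice $n^{-3/4}\mathbb Z^d$. Call the result $\tilde\theta$, and write $\tilde Y_i=\tilde Y_i(\tilde\theta)$. For $b\ge1$, let

$$\hat c_b=\frac{\sum_i\tilde Y_i(\tilde Y_{i-1}+\tilde Y_i+\tilde Y_{i+1})}{\sum_i(t_i-t_{i-1})},$$

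where both sums run over $\mathcal B_{b-1}$ without its two end points. Let $\mathcal R$ be the set of $b\ge1$ such that $\hat c_b>0$ and $|\tilde Y_i|\le n^{-1/8}$ on $\mathcal B_{b-1}\cup\mathcal B_b$.

**Step 2.** For $h>0$, evaluate the matrices at $(\hat c_b,h)$ and put

$$
\hat\theta(h)=\operatorname*{argmin}_{|\theta-\tilde\theta|\le n^{-2/3}}\sum_{b\in\mathcal R}z_b(\theta)^TR_bz_b(\theta),\qquad \hat z_b=z_b(\hat\theta(h)),
$$

$$
\hat\eta(h)=\frac{\sum_{b\in\mathcal R}\hat z_b^TA_b\hat z_b}{\sum_{b\in\mathcal R}j_b},\qquad 
\hat C(h)=\sum_{b\in\mathcal R}\tau_b\big(\hat z_b^TP_b\hat z_b-m_b\hat\eta(h)\big).
$$

**Step 3.** Let $h_0$ be the smallest $h\in2^{\mathbb Z}$ with $\sum_{i\le N}h^2/(\delta_i+h)^2\ge1$, and put $h_l=h_0e^{\sqrt l}$ for $l\ge1$. Let $\hat h$ be the largest $h_l\le h_{\max}$ with $\hat\eta(h_l)\ge h_l$, or $h_0$ if there is none.

The estimator of $\vartheta_n=(C,\theta_0,\eta_n)$ is $\hat\vartheta=(\hat C,\hat\theta,\hat\eta)$ evaluated at $\hat h$, and $\hat a^2=\hat\eta/n$. It uses neither the law of $U$ nor the size of the noise.

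### 3.3 Central limit theory

The rate matrix is

$$\mathbf r_n=\operatorname{diag}\Big(\sqrt n,\ n\sqrt{g_1(\bar\eta_n)}\,\mathrm{Id}_d,\ \sqrt{ng_2(\bar\eta_n)}\Big).$$

To define the variance, evaluate the matrices at $(c_{s_b},\bar\eta_n)$. Let $F_b$ have rows $\dot\mu_i^T/\sqrt{t_i-t_{i-1}}$ for $i\in\mathcal B_b$, and put

$$
\Psi=\sum_{b\ge1} F_b^TR_bF_b,\qquad j=\sum_{b\ge1} j_b,\qquad \bar m=\sum_{b\ge1}\tau_bm_b,\qquad \mathcal V=2\sum_{b\ge1}\frac{\tau_b^2}{\operatorname{tr}R_b^2}.
$$

Let $y=\sigma_{s_b}G+\sqrt{\bar\eta_n}\,\Gamma_b\xi$, where $G$ is a standard normal vector and $\xi$ is an independent vector of noise variables. Taking covariances over $(G,\xi)$ only, set

$$
\mathbf V_n=\mathbf r_n\sum_{b\ge1}\operatorname{Cov}\Big(\tau_by^TP_by-\frac{\bar m}{j}y^TA_by,\ \ \Psi^{-1}F_b^TR_by,\ \ \frac{y^TA_by}{j}\Big)\,\mathbf r_n .
$$

For Gaussian noise this reduces to

$$
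\mathbf V_n=\mathbf r_n\begin{pmatrix}\mathcal V+2\bar m^2/j&0&-2\bar m/j\\0&\Psi^{-1}&0\\-2\bar m/j&0&2/j\end{pmatrix}\mathbf r_n. \tag{3.1}
$$

Throughout, $\mathcal N$ is an independent standard normal variable or vector. We write $S_n\approx\mathcal{MN}(0,V_n)$ if $V_n=O_{\mathbb P}(1)$ and

$$\mathbb E\big[\mathcal Y\{f(S_n,V_n)-f(V_n^{1/2}\mathcal N,V_n)\}\big]\to0$$

for all bounded $\mathcal F$-measurable $\mathcal Y$ and all bounded continuous $f$. If $V_n$ converges in probability to an $\mathcal F$-measurable limit, this is stable convergence in law.

**Theorem 3.1** (Joint limit theory).

1. For every sequence $\eta_n$, we have $\mathbf r_n(\hat\vartheta-\vartheta_n)=O_{\mathbb P}(1)$.
2. If $I_n(\eta_n)\to\infty$ or $\mathbb EU^{-2}<\infty$, then $\mathbf r_n(\hat\vartheta-\vartheta_n)\approx\mathcal{MN}(0,\mathbf V_n)$.
3. The marginal statement for $\hat C$ always holds. The joint statement for $(\hat C,\hat\theta)$ holds whenever $n\bar\eta_ng_1(\bar\eta_n)\to\infty$.

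The table follows from part 1 by evaluating $g_1$ and $g_2$ at $\eta_n^*$. When $\eta_n\to0$, the variance has a closed form in the two leading cases. Put $\mathcal J=\int_0^1\sigma_t^{-2}\alpha_t^{-2}dt$ and $\mathcal A=\int_0^1\alpha_t^{-1}dt$.

**Corollary 3.2.** Suppose that $\eta_n\to0$. The following convergences are stable in law.

(a) Let $\mathbb EU^{-2}<\infty$. Put $\varkappa=\mathbb EU^{-1}$, $\mathcal M=2\varkappa\mathcal A$ and $\mathcal I=(2\mathbb EU^{-2}-\varkappa^2)\int_0^1\sigma_t^{-4}\alpha_t^{-3}dt$. Then

$$
\begin{pmatrix}n^{1/2}(\hat C-C)\\ n(\hat\theta-\theta_0)\\ n^{3/2}(\hat a^2-a_n^2)\end{pmatrix}\to
\mathcal{MN}\left(0,\begin{pmatrix}2\int\sigma^4\alpha+\mathcal M^2/\mathcal I&0&-\mathcal M/\mathcal I\\0&(\varkappa\mathcal J\Pi)^{-1}&0\\-\mathcal M/\mathcal I&0&1/\mathcal I\end{pmatrix}\right).
$$

(b) Under Poisson sampling, $\eta_n^*\sim1/n$ and

$$
\begin{pmatrix}n^{1/2}(\hat C-C)\\ n\sqrt{\log(1/\bar\eta_n)}\,(\hat\theta-\theta_0)\end{pmatrix}\to\mathcal{MN}\left(0,\begin{pmatrix}2\int\sigma^4\alpha&0\\0&(\mathcal J\Pi)^{-1}\end{pmatrix}\right).
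$$

If moreover $na_n\to\infty$ and the noise is Gaussian, then jointly, and conditionally independently of this limit,

$$\frac n{a_n}(\hat a^2-a_n^2)\to\mathcal{MN}(0,1/\mathcal J).$$

**Remark 3.3** (Comparison with CP). Under $\mathcal H_0$ and without jumps, the variances stated by CP for their noise-robust estimator are, in our scaling,

$$6\int\sigma^4\alpha,\qquad \mathcal A^{-2}C\,\Pi^{-1},\qquad \mathcal A^{-2}\int\sigma^4\alpha .$$

By the Jensen and Cauchy–Schwarz inequalities, the three variances in (a) are smaller, with equality only if $U=1$ and $\sigma^2\alpha$ is constant. In (b), the variance of $\hat C$ is the bound of Renault, Sarisoy and Werker (2017) for data without noise. Under Poisson sampling, robustness to any residual variance $o(1/n)$ is therefore free and needs no pre-test.

## 4 Tests for the presence of residual noise

**Theorem 4.1** (Detection boundary). Let $U$ have any law allowed in Section 2, and test $\mathcal H_0$ against a given sequence $\eta_n>0$.

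1. If $I_n(\eta_n)\to\infty$, both error probabilities of the test $\{\hat\eta(\eta_n)>\eta_n/2\}$ tend to zero.
2. Suppose that $\mathsf b=J=0$, that $c$ and $\alpha$ are deterministic, and that $\xi$ is sub-Gaussian. Consider the smallest possible sum of the two error probabilities, with $c$ and $\theta_0$ known. It stays bounded away from zero if $I_n(\eta_n)$ is bounded, and it tends to one if $I_n(\eta_n)\to0$.

We now give a test which does not need the alternative. Let $\kappa_n\to\infty$ as slowly as desired, with $\kappa_n\le\log n$. Using $h=\kappa_nh_0$ in Step 2, put

$$
\mathcal T_n=\frac{\sum_{b\in\mathcal R}\hat z_b^TA_b\hat z_b}{\big(2\sum_{b\in\mathcal R}\hat c_b^2\operatorname{tr}A_b^2\big)^{1/2}} .
$$

Reject $\mathcal H_0$ if $\mathcal T_n>q_{1-\beta}$, the standard normal quantile, or if $\hat h>\kappa_nh_0$.

**Theorem 4.2.** The rejection probability of this test converges to:

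1. $\beta$ under $\mathcal H_0$;
2. $1$ if $\eta_n/(\kappa_n\eta_n^*)\to\infty$;
3. $\mathbb P(\mathcal N+x\sqrt{\mathcal I}>q_{1-\beta})$ if $\mathbb EU^{-2}<\infty$ and $a_n^2=xn^{-3/2}$ with $x>0$.

Under Poisson sampling, the test thus detects every $a_n^2\gg\kappa_nn^{-2}$.

## 5 Efficiency

**Theorem 5.1.** Suppose that $\mathsf b=J=0$, that $c$ and $\alpha$ are deterministic and Lipschitz, and that $\xi$ is Gaussian.

1. *Rates.* For every sequence $\eta_n$ and each component of $\vartheta_n$, there is a second parameter sequence in which this component is shifted by the inverse of its rate, and which no test separates consistently from the first. Hence no estimator converges faster under both.

2. *Variance.* Let $I_n(\eta_n)\to\infty$. There are parameters $(c^u,\theta^u,\eta^u)$, $u\in\mathbb R^{d+2}$, with $\mathbf r_n(\vartheta^u-\vartheta_n)=O(|u|)$ and with $\sqrt n(c^u-c)$ bounded and Lipschitz uniformly in $n$, which have the following property. For every estimator $\check\vartheta$ and every bounded, continuous, symmetric, quasi-convex loss $\ell\ge0$,
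$$
\lim_{M\to\infty}\liminf_{n\to\infty}\Big\{\sup_{|u|\le M}\mathbb E^u\ell\big(\mathbf r_n(\check\vartheta-\vartheta^u)\big)-\mathbb E\ell(\mathbf V_n^{1/2}\mathcal N)\Big\}\ge0 .
$$
Equality holds for $\hat\vartheta$.

3. *Power.* Let $\mathbb EU^{-2}<\infty$. Consider tests with asymptotic level $\beta$ along all null sequences $c+n^{-1/2}f_n$, where the $f_n$ are uniformly bounded and Lipschitz. Our test is one of them, and none has asymptotic power above that in Theorem 4.2(3).

## 6 Conclusion

The precision available for the order book parameter and the residual variance is determined by the short durations, through $g_1$ and $g_2$. Weighting the returns accordingly attains this precision without knowledge of the noise level.

When $\mathbb EU^{-2}=\infty$ and $I_n(\eta_n)$ is bounded, we obtain the optimal rate for $\hat a^2$ but not its limit law. The gains also rely on exact time stamps, and on the independence of the residuals at very short durations.

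# Appendix: Proofs

## A.1 Simplification of the problem

The constant $K$ may change from line to line. We may argue along subsequences. We may also discard an event of arbitrarily small probability at the price of a larger $K$. By localization (Jacod and Protter, 2012, Section 4.4.1) and Girsanov's theorem, we assume:

**(H)** We have $\mathsf b=0$ and $1/K\le c,\alpha\le K$. The process $J$ has at most $K$ jumps. The process $c$ is the sum of a $K$-Lipschitz process and a martingale whose predictable bracket is $K$-Lipschitz.

Put $\mathcal G_t=\mathcal F_t\vee\sigma(U_i,i\ge1)$. We call $\mathcal G_0$ the design. Let $\mathbb E_b$ denote expectation given

$$\mathcal K_b=\mathcal G_{s_b}\vee\sigma(\xi_i:i<b(k+1)).$$

Let $\Phi_i$ be one plus the sum of the envelopes $\sup_\theta(|\partial_\theta\phi|+|\partial_\theta^2\phi|)$ at $Q_{i-1}$ and $Q_i$. We write

$$\eta=\eta_n,\qquad w_i=(U_i+h)^{-1},\qquad \bar w_b=\max_{i\in\mathcal B_b}w_i,\qquad g_p=g_p(h),\qquad r_h=n\sqrt{g_1}.$$

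Let $N(t)$ count the observations in $(0,t]$. The identity $\sum_{i\le N(t)}(t_i-t_{i-1})/\alpha_{t_{i-1}}=n^{-1}\sum_{i\le N(t)}U_i$ shows that $N(t)/n\to\int_0^t\alpha^{-1}$ uniformly in probability.

The moment assumptions and the ergodic theorem give a design event $\Omega_n$, with probability tending to one, on which

$$
N\asymp n,\qquad \tau_b\asymp\frac kn,\qquad \max_{i}(U_i+\Phi_i)\le n^{1/100},\qquad \sum_i\Phi_i^4\le Kn .
$$

On $\Omega_n$ we also require that the time after the last block is $O(k/n)$, and that $\sum_{i\le n/K}\dot\mu_i\dot\mu_i^T\ge n/K'$ for suitable constants. We work on $\Omega_n$. When taking expectations, we bound sums over $i\le N$ by sums over $i\le Kn$.

**Lemma A.1.** With probability tending to one, $|\tilde\theta-\theta_0|\le Kn^{-3/4}$, and $|\tilde Y_i|>n^{-1/8}$ exactly when the $i$-th interval contains a jump. Moreover, if $\hat c_b$ is computed with $J=0$, its distance to the average of $c$ over the time interval used tends to zero in probability, uniformly in $b$.

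*Proof.* Put $d_i(\theta)=\mu_i(\theta)-\mu_i(\theta_0)$. With probability tending to one, $\sum_id_i(\theta)^2\ge n|\theta-\theta_0|^2/K$ on $\Theta$. This follows from Taylor's formula near $\theta_0$ and from the uniform ergodic theorem elsewhere.

We have $\sum_i\tilde Y_i(\theta_0)^2=O_{\mathbb P}(1)$ and $\sum_i\dot\mu_i\tilde Y_i(\theta_0)=O_{\mathbb P}(n^{1/100})$. At the least squares minimizer, $\sum d_i^2\le2\sum d_i\tilde Y_i(\theta_0)$. Its error $u$ therefore satisfies

$$n|u|^2\le|u|\,O_{\mathbb P}(n^{1/100})+|u|^2O_{\mathbb P}(\sqrt n),$$

which proves the first claim. The second follows because the continuous increments, the terms $a_n\xi_i$ and the $d_i(\tilde\theta)$ are all $o_{\mathbb P}(n^{-1/4})$, uniformly in $i$.

For the last claim, first replace $\tilde\theta$ by $\theta_0$. The noise enters the numerator of $\hat c_b$ through $\xi_i-\xi_{i-1}$ and $\xi_{i+1}-\xi_{i-2}$, so no $\xi_i^2$ appears. Subtract the integral of $c$ from this numerator and multiply by $n$. The result is a sum of boundedly many martingales, each with at most $k$ increments of $L^4$ norm at most $Kn^{1/100}$. Its $L^4$ norm is thus at most $K\sqrt k\,n^{1/100}$.

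Using $\tilde\theta$ changes each $\sqrt n\,\tilde Y_i$ by at most $Kn^{-1/4+1/100}$, which preserves this bound. Hence the error of $\hat c_b$ has fourth moment at most $Kn^{4/100}k^{-2}$. The sum over the blocks tends to zero. ∎

By this lemma, $\tilde\theta$ takes one of boundedly many deterministic values. We fix one of them, set $J=0$, truncate $\hat c_b$ to $[1/K,K]$, and let $\mathcal R$ be a random set which omits at most $K$ blocks. The leading terms found below do not depend on the value chosen.

Now $\hat c_b$ is $\mathcal K_b$-measurable. Since $c$ is càdlàg, for each $\varepsilon>0$ we have $|\hat c_b-c_{s_b}|\le\varepsilon$ for all but $O_{\mathbb P}(1)$ blocks.

## A.2 Estimates for the matrices

Let $\lambda_l$ be the eigenvalues of $\Lambda_b$ and $q_l=\lambda_l/(1+h\lambda_l)$. For a function $M$ of $\Lambda_b$, put $\|M\|_h=\|(1+h\Lambda_b)M\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Sums over $i$ in the next lemma run over $\mathcal B_b$.

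**Lemma A.2.** After shrinking $\Omega_n$, the following hold uniformly in $b$, $c\in[1/K,K]$ and $h\in(0,K]$.

(a) We have $\operatorname{tr}R_b^2\asymp k$, $\|P_b\|_h^2\le K/k$, $\max_lq_l\le K\bar w_b$, $m_b\le Kk^{-1}\sum_iw_i$, and

$$j_b\asymp\|A_b\|_h^2\asymp\sum_lq_l^2\asymp\sum_iw_i^2 .$$

(b) For every $f\in\mathbb R^{k+1}$,

$$K^{-1}\sum_iw_i(f_i-f_{i-1})^2\le(\Gamma_bf)^TR_b\Gamma_bf\le K\sum_iw_i(f_i^2+f_{i-1}^2).$$

(c) Replace $(c,h)$ by $(c',h')$ with $h'\asymp h$, and put $\varepsilon=|c-c'|+|h-h'|\bar w_b$. Then $m_b$ and each eigenvalue of $R_b$ change by a factor $1+O(\varepsilon)$. Also $j_b$ changes by at most $K\varepsilon\sum_iw_i^2$, and

$$\|A_b-A_b'\|_h^2\le K\varepsilon^2\sum_iw_i^2,\qquad \|P_b-P_b'\|_h^2\le K\varepsilon^2/k .$$

*Proof.* Since $L\le4$, the ordered eigenvalues are bounded by the ordered values $4/\delta_i$. The principal submatrices of $\Lambda_b$ on the odd and on the even indices are $\operatorname{diag}(2/\delta_i)$. Interlacing then gives $\sum q_l^2\asymp\sum w_i^2$. We also get $\sum q_l\le K\sum w_i$ and $\max q_l\le K\bar w_b$.

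Next we show that, for some constant $\lambda_*>0$, every block has at least $k/K$ eigenvalues above $3\lambda_*$ and at least $k/K$ below $\lambda_*$. For the large eigenvalues, use the odd indices with $U_i\le2$, an event of probability at least $1/2$.

For the small eigenvalues, cut the block into runs of a fixed length. Choose the length so that $\sum\delta_i\ge4/\lambda_*$ on a run is ensured by an event of probability at least $1/2$ concerning its own $U_i$. A vector $x$ which is constant on each such run and zero elsewhere satisfies $x^TLx\le\lambda_*x^TD_bx$. Hoeffding's inequality and the min-max principle give both counts in all blocks, with probability tending to one. We include this event in $\Omega_n$.

The small eigenvalues give $\operatorname{tr}R_b^2\asymp k$, and hence the bounds on $P_b$ and $m_b$. Now consider

$$j_b=\sum_l\frac{(\lambda_l-m_b)^2}{(c+h\lambda_l)^2}.$$

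If $m_b\ge2\lambda_*$, the small eigenvalues give $j_b\ge km_b^2/K$. Otherwise the large ones give the same bound. Thus $\sum q_l^2\le K(j_b+km_b^2)\le Kj_b$. The reverse bound holds because $km_b^2\le K\sum w_i^2$. Comparing eigenvalues gives $\|A_b\|_h^2\asymp j_b$, which completes (a).

The lower bound in (b) follows from $cD_b+hL\le K\operatorname{diag}(U_i+h)$. For the upper bound, write $f=f'+f''$, where $f'$ is the restriction of $f$ to the end points of the intervals with $U_i\le h$. For $f'$, use $\Gamma_b^TR_b\Gamma_b\le1/h$. For $f''$, use $R_b\le K$ and the fact that $\nabla f''$ vanishes on those intervals.

Part (c) follows from $(c'+h'\lambda_l)/(c+h\lambda_l)=1+O(|c-c'|+|h-h'|q_l)$ and (a). ∎

The upper bounds on $q_l$ and in (b) hold for a block of any length, and also for $h=0$.

## A.3 Estimates for the efficient price

Let $G_b$ be the vector of standardized increments of $W$ in block $b$, and $\xi_b$ the vector of its noise variables. Write

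$$z_b=z_b(\theta_0)=x_b+\sqrt\eta\,\Gamma_b\xi_b,\qquad y_b=\sigma_{s_b}G_b+\sqrt\eta\,\Gamma_b\xi_b .$$

For a $\mathcal K_b$-measurable function $M$ of $\Lambda_b$, put

$$\zeta_b(M)=z_b^TMz_b-\operatorname{tr}M(c_{s_b}+\eta\Lambda_b).$$

Define $\zeta_b^\circ(M)$ in the same way with $y_b$.

**Lemma A.3.** Let $\eta\le Kh$. Then $\mathbb E_b\zeta_b^\circ=0$, $\mathbb E_b(\zeta_b^\circ)^2\le K\|M\|_h^2$, and

$$|\mathbb E_b\zeta_b|\le Kk^{3/2}n^{-1}\|M\|_h,\qquad \mathbb E_b(\zeta_b-\zeta_b^\circ)^2\le Kn^{-1/5}\|M\|_h^2 .$$

For a $\mathcal K_b$-measurable vector $\mathsf v$, the variables $\mathsf v^Tz_b$ and $\mathsf v^Ty_b$ are conditionally centered, with variance at most $K\mathsf v^T(1+h\Lambda_b)\mathsf v$. Their difference has variance at most $K(k/n)|\mathsf v|^2$.

The squares of $\zeta_b^\circ$ and $\mathsf v^Ty_b$, divided by their variance bounds, are conditionally uniformly integrable.

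*Proof.* The variable $\zeta_b^\circ$ is a centered quadratic form in the independent variables $(G_b,\xi_b)$. Its matrix has Frobenius norm $\|(c_{s_b}+\eta\Lambda_b)M\|_F\le K\|M\|_h$.

For martingale differences $u_i$ and $u_i'$, Burkholder's inequality gives

$$\Big\|\sum_{i<l}M_{il}u_iu'_l\Big\|_2\le K\|M\|_F\max_i\|u_i\|_4\max_i\|u_i'\|_4 . \tag{A.1}$$

For a single sequence of independent variables, the same bound holds in $L^4$. This controls the fourth moment of the off-diagonal part of $\zeta_b^\circ$, and linear forms are treated likewise. For the diagonal part, split each centered square into a bounded centered term and a centered term of small variance. This proves the claims on $y_b$.

The coordinates $e_i$ of $x_b-\sigma_{s_b}G_b$ are martingale differences with $\mathbb E_be_i^4\le Kk/n$ and $\mathbb E_be_i^2\le Kk/n$. By (A.1), the off-diagonal price terms of $\zeta_b-\zeta_b^\circ$ have second moment at most $K\sqrt{k/n}\,\|M\|_h^2$. The same bound holds for $2\sqrt\eta\,e^TM\Gamma_b\xi_b$.

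Let $\bar c_i$ be the average of $c$ on $[t_{i-1},t_i]$. The remaining terms are

$$\sum_iM_{ii}\{x_i^2-\bar c_i-c_{s_b}(G_i^2-1)\}+\sum_iM_{ii}(\bar c_i-c_{s_b}).$$

The first sum is a martingale and satisfies the same bound. By (H), the second has mean at most $K(k/n)\sqrt k\,\|M\|_F$ in absolute value, and second moment at most $K(k^2/n)\|M\|_F^2$. The claims on $\mathsf v^Tz_b$ follow from the bounds on $e_i$. ∎

For any martingale differences $\psi_b$, omitting at most $K$ terms gives

$$\mathbb E\Big(\sum_{b\in\mathcal R}\psi_b\Big)^2\le K\sum_b\mathbb E\psi_b^2. \tag{A.2}$$

Moreover, the conditional means in Lemma A.3 add up to at most $Kn^{-1/10}(\sum_b\|M_b\|_h^2)^{1/2}$.

## A.4 Estimates for the information part

For a deterministic $h\in(0,K]$, let $\mathcal D(h)\subset\Omega_n$ be the design event on which, for every possible $\mathcal R$,

$$
\begin{aligned}
&\sum_{i\le N}w_i^2\le Kng_2, &&\sum_{i\le N}w_i\Phi_i^2\le Kng_1,\\
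&\sum_{b\in\mathcal R}\sum_{i\in\mathcal B_b}w_i^2\ge \frac{ng_2}K, &&\sum_{b\in\mathcal R}\sum_{i\in\mathcal B_b}w_i\dot\mu_i\dot\mu_i^T\ge \frac{ng_1}K .
\end{aligned}
$$

**Lemma A.4.** We have $\mathbb P(\Omega_n\setminus\mathcal D(h))\le K/I_n(h)$. Under (D), if $\eta_n^*=O(h)$, this probability can be made arbitrarily small by enlarging the constant in the definition of $\mathcal D(h)$.

*Proof.* Condition on $Q$. Since $w_i\le1/h$,

$$
\sum_i\operatorname{Var}(w_i^2)\le K\frac{(ng_2)^2}{I_n(h)},\qquad \sum_i\operatorname{Var}(w_i\Phi_i^2)\le K\frac{(ng_1)^2}{nhg_1}, \tag{A.3}
$$

and $nhg_1\ge I_n(h)$. Apply Chebyshev's inequality to the sums over $i\le Kn$, to the sums over the blocks within $i\le n/K$, and to each single block. The variances of the single blocks add up to at most (A.3). Each single block, and the set of left-out returns, contributes $o(ng_p)$ to the means. This proves the first claim.

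For the second, only the case where $I_n(h)$ is bounded remains. The upper bounds follow from Markov's inequality. For the lower bounds, apply the first claim at $\kappa h$ with $\kappa$ large. Then use (D), $w_i(h)\ge w_i(\kappa h)$ and $g_p(\kappa h)\ge\kappa^{-p}g_p(h)$. ∎

In the next proposition, the matrices are evaluated at $(\hat c_b,h)$. All sums over blocks, including $\Psi$, $j$ and $\bar m$, run over $\mathcal R$.

**Proposition A.5.** Let $h\le K$ be deterministic, with $\eta\le Kh$. Then

$$\mathbb E\big[|\hat\eta(h)-\eta|\,\mathbf 1_{\mathcal D(h)}\big]\le Kh\big(I_n(h)^{-1/2}+I_n(h)^{-1}\big). \tag{A.4}$$

On $\mathcal D(h)$, we have $\Psi\asymp r_h^2$, $j\asymp ng_2$, $\bar m\le Kg_1$, and

$$
\begin{aligned}
\hat\theta(h)-\theta_0&=\Psi^{-1}\sum_bF_b^TR_bz_b+o_{\mathbb P}(1/r_h),\\
j\,(\hat\eta(h)-\eta)&=\sum_b\zeta_b(A_b)+O_{\mathbb P}\big(\max_b\bar w_b\big),\\
\hat C(h)-C&=\sum_b\tau_b\zeta_b(P_b)-\bar m(\hat\eta(h)-\eta)+o_{\mathbb P}(n^{-1/2}).
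\end{aligned}\tag{A.5}
$$

*Proof.* The orders of $\Psi$, $j$ and $\bar m$ come from Lemma A.2.

Stack the blocks and write $\|x\|_R^2=x^TRx$. With $u=r_h(\theta-\theta_0)$, we have $z(\theta)=z-Fu/r_h-\rho(\theta)$, where $\rho$ is the Taylor remainder. On the ball of minimization, Lemma A.2(b) gives $\|\rho(\theta)\|_R\le Kn^{-2/3}|u|$. Therefore

$$
\|z(\theta)\|_R^2-\|z\|_R^2=-\frac{2u^TF^TRz}{r_h}+\frac{u^T\Psi u}{r_h^2}+O\big(n^{-2/3}|u|(\|z\|_R+|u|)\big).
$$

By Lemma A.3 and (A.2), $\mathbb E\|z\|_R^2\le Kn$ and $\mathbb E|F^TRz|^2\le Kr_h^2$. Comparison with $u=0$ shows that the minimizer $\hat u$ has a bounded second moment. The minimizer of the quadratic part lies in the ball with probability tending to one, because $r_h\ge n/K$. Comparison with it gives the first line of (A.5).

Now let $M$ be block diagonal, with blocks as in Lemma A.3. Let $\varpi$ be a design-measurable bound on the operator norms of the $(1+h\Lambda_b)M_b$. Then

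$$
|\hat z^TM\hat z-z^TMz|\le\frac{2|\hat u|\,|F^TMz|}{r_h}+K\varpi\big(n^{-2/3}|\hat u|\,\|z\|_R+|\hat u|^2\big).
$$

Given the design, $F^TMz$ has second moment at most $K\varpi^2r_h^2$. So the right side has conditional expectation at most $K\varpi$.

For $M_b=A_b$, we take $\varpi=K\max_b\bar w_b\le K/h$. Since $\operatorname{tr}A_b=0$, this gives the second line of (A.5). Since $\sum_b\zeta_b(A_b)$ has second moment at most $Kng_2$, it also gives (A.4).

For $M_b=\tau_bP_b$, we take $\varpi=K/n$. By (H), $\sum_b\tau_bc_{s_b}-C=O_{\mathbb P}(k/n)=o_{\mathbb P}(n^{-1/2})$. This gives the third line. ∎

## A.5 Proof of Theorem 3.1

**Lemma A.6.** The ratio $h_0/\eta_n^*$ and its inverse are tight. Outside an event of arbitrarily small probability, $\hat h$ equals one of boundedly many deterministic sequences $h\asymp\bar\eta_n$. If $I_n(\eta_n)\to\infty$, these satisfy $h/\eta_n\to1$.

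*Proof.* The sum defining $h_0$ is of the same order as $h^2\sum_{i\le N}w_i^2$. Markov's inequality at $\varepsilon\eta_n^*$, Lemma A.4 at $\eta_n^*/\varepsilon$ and (D) give the first claim. As $h_0\in2^{\mathbb Z}$, we may fix it at one of boundedly many deterministic values.

By (D), $I_n(h_l)\ge e^{\gamma\sqrt l}/K$. For $\eta/3\le h_l\le h_{\max}$, Lemma A.4 and (A.4) give

$$\mathbb P\big(\Omega_n\cap\{|\hat\eta(h_l)-\eta|>h_l/l\}\big)\le Kl\,e^{-\gamma\sqrt l/2}.$$

This bound is summable. So we may assume that $|\hat\eta(h_l)-\eta|\le h_l/l$ for all such $l$ above a fixed integer.

If $\eta/\eta_n^*$ is bounded, the selected index is then bounded. If $\eta/\eta_n^*\to\infty$, define $l_n\to\infty$ by $h_{l_n}\le\eta<h_{l_n+1}$. For large $l$ we have $h_{l+1}/h_l\ge1+2/l$. Hence the selection inequality holds at $l_n-1$ and fails at every $l\ge l_n+2$. Only three indices remain, and $h_{l+1}/h_l\to1$. ∎

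Part 1 of the theorem now follows from Lemmas A.3, A.4 and A.6, Proposition A.5, and $g_1\le\sqrt{g_2}$.

For the central limit theorem, take a deterministic $h\le K$ with $\bar\eta_n=O(h)$, and evaluate the matrices at $(c_{s_b},h)$. Put

$$
\chi_b=\Big(\sqrt n\,\tau_b\zeta_b^\circ(P_b),\ \ \frac{F_b^TR_by_b}{r_h},\ \ \frac{\zeta_b^\circ(A_b)}{\sqrt{ng_2}}\Big).
$$

Up to a constant, the conditional variances of the three components are bounded by the weights

$$
\frac kn,\qquad \sum_{i\in\mathcal B_b}\frac{w_i\Phi_i^2}{ng_1},\qquad \sum_{i\in\mathcal B_b}\frac{w_i^2}{ng_2}.
$$

We always keep the first component. We keep the second if $nhg_1\to\infty$. We keep the third if $I_n(h)\to\infty$ or $\mathbb EU^{-2}<\infty$, and in that case the second is kept too. Let $\omega_b$ be the sum of the weights kept.

The partial sums of these weights satisfy a law of large numbers. This follows from (A.3), or from uniform integrability when $\mathbb EU^{-2}<\infty$. Consequently, for all $s<t$,

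$$\sum_{b:\,s\le s_b\le t}\omega_b\le K(t-s)+o_{\mathbb P}(1),\qquad \max_b\omega_b=o_{\mathbb P}(1). \tag{A.6}$$

Call a sum $\sum_b\upsilon_b(c_{s_b})$ *admissible* if each $\upsilon_b$ is a design-measurable function whose supremum and Lipschitz constant are at most $K\omega_b$. By Lemma A.2(c), $\Xi=\sum_b\mathbb E_b\chi_b\chi_b^T$ is admissible. So are $\Psi/r_h^2$, if the second component is kept, and $j/(ng_2)$ and $\bar m/\sqrt{g_2}$, if the third is kept.

**Lemma A.7.** Let $\mathcal Y$ be bounded and $\mathcal F$-measurable, let $\mathcal Z_n$ be uniformly bounded and design-measurable, and let $\Upsilon_n$ be a vector of admissible sums which includes $\Xi$. Along any subsequence on which $(\mathcal Y,\mathcal Z_n,\Upsilon_n)$ converges in law, $\sum_b\chi_b$ converges jointly with it to $\Xi^{1/2}\mathcal N$. Here $\Xi$ denotes the limit, and $\mathcal N$ is independent of all the limits.

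*Proof.* We adapt the argument of Jacod (1997). By (A.6), we may assume that $\sum_b\omega_b\le K$ and that $\max_b\omega_b\to0$ deterministically.

Fix a vector $u$, and put $\psi_b=u^T\chi_b$ and $\varphi_b=\mathbb E_be^{\mathrm i\psi_b}$. Uniform integrability gives $\prod_b\varphi_b=e^{-u^T\Xi u/2}+o(1)$. The partial products of the $e^{\mathrm i\psi_b}/\varphi_b$ form a bounded martingale. Call its final value $\mathcal E$. We claim that

$$\mathbb E[\mathcal Z_n\mathcal Y(\mathcal E-1)]\to0. \tag{A.7}$$

Decompose $\mathcal Y$ into an $\mathcal F_0$-measurable part, an integral against $W$, and a martingale orthogonal to $W$. The first part contributes zero. So does the last, since given $\mathcal K_b$ and the noise, $e^{\mathrm i\psi_b}$ is a constant plus an integral against $W$ over block $b$.

Approximate the integrand of the second part by bounded step processes. It then suffices to show that

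$$\sum_b\big|\mathbb E_b[e^{\mathrm i\psi_b}\Delta_bW]\big|\to0,\qquad \Delta_bW=W_{s_{b+1}}-W_{s_b}.$$

We have $\mathbb E_b|e^{\mathrm i\psi_b}-1-\mathrm i\psi_b|^2=o(\omega_b)$ uniformly in $b$. By the Cauchy–Schwarz inequality, we may therefore replace $e^{\mathrm i\psi_b}$ by $\mathrm i\psi_b$.

The quadratic components are uncorrelated with $\Delta_bW$. For the linear one, write $F_b=\sqrt n\,\Gamma_b\dot\phi_b$, where $\dot\phi_b$ collects the gradients of $\phi$ in the block. Its covariance with $\Delta_bW$ is

$$r_h^{-1}\sigma_{s_b}\,\dot\phi_b^T(c_{s_b}+h\Gamma_b^T\Gamma_b)^{-1}\nabla^T\mathbf 1 .$$

Since $|\nabla^T\mathbf 1|=\sqrt2$, the norms of these covariances add up to at most $K\sum_b\|\dot\phi_b\|_F/n\le K/\sqrt k$. This proves (A.7).

Next, approximate $c$ by a step function with a fixed fine partition and values on a fixed finite grid. By (A.6) and the Riemann integrability of $c$, this changes $\Upsilon_n$ by an arbitrarily small amount in probability. After this change, a bounded continuous function $f$ of $\Upsilon_n$ is a finite sum of products of the form $\mathcal Z_n\mathcal Y$. Hence (A.7) extends to

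$$\mathbb E\Big[\mathcal Z_n\mathcal Yf(\Upsilon_n)\big(e^{\mathrm iu^T\sum_b\chi_b}-e^{-u^T\Xi u/2}\big)\Big]\to0,$$

which proves the lemma. ∎

*Proof of parts 2 and 3.* Fix one of the sequences $h$ in Lemma A.6, and put

$$\varepsilon_b=|\hat c_b-c_{s_b}|+(|h-\bar\eta_n|+|\eta-\bar\eta_n|)\bar w_b .$$

These variables are bounded. For each $\varepsilon>0$, only $O_{\mathbb P}(1)$ of them exceed $\varepsilon$. If $I_n(\eta_n)\to\infty$, this follows from $h/\eta\to1$. If $I_n(\eta_n)$ is bounded, it holds because the expected number of $i\le Kn$ with $U_i\le\kappa\eta_n^*$ is at most $K\kappa^2$ for $\kappa\ge1$. By (A.6), $\sum_b\varepsilon_b\omega_b\to0$ in probability.

In (A.5), we make three replacements. Each costs $o_{\mathbb P}(1)$ in the normalized components that are kept.

- We replace $z_b$ by $y_b$, using Lemma A.3 and (A.2).
- We replace $(\hat c_b,h)$ by $(c_{s_b},\bar\eta_n)$, using Lemma A.2(c) and (A.2).
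- We restore the omitted blocks, since uniform integrability and (A.6) give $\max_b|\chi_b|=o_{\mathbb P}(1)$.

The definition of $\mathbf V_n$ has $\bar\eta_n$ in place of $\eta$ inside $y_b$. This matters only when $I_n(\eta_n)$ is bounded. In that case, the noise-dependent part of $\chi_b$ has variance at most $K\bar\eta_n\bar w_b\omega_b$, and these bounds sum to $o_{\mathbb P}(1)$ by the same counting argument.

If the third component is kept, then $\max_b\bar w_b=o_{\mathbb P}(\sqrt{ng_2})$ by (A.6). Lemma A.7 and the continuous mapping theorem give part 2.

Otherwise, we may assume that $\mathbb EU^{-2}=\infty$ and $h\to0$. The inequality

$$g_1\le\varepsilon^{-1}+\sqrt{\mathbb P(U\le\varepsilon)\,g_2}$$

then gives $g_1^2=o(g_2)$. The term containing $\bar m$ is thus negligible, both in (A.5) and in $\mathbf V_n$. Lemma A.7 gives part 3. ∎

## A.6 Proof of Corollary 3.2

Let $h\to0$, evaluate the matrices at $(c_{s_b},h)$, and put $\epsilon_l=1\wedge h\lambda_l$. For $p=0,1,2$,

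$$\operatorname{tr}R_b^2\Lambda_b^p=c_{s_b}^{-2}\operatorname{tr}\Lambda_b^p+O\Big(\sum_l\lambda_l^p\epsilon_l\Big).$$

The noise-dependent part of $\zeta_b^\circ(M)$ has variance at most $K\operatorname{tr}M^2(h\Lambda_b+h^2\Lambda_b^2)$.

Since $\lambda_l\le K/U_{(l)}$ in matching order, $k^{-1}\sum_l\epsilon_l\to0$ in $L^1$, uniformly in $b$. The noise-dependent part for $P_b$ is therefore negligible, and $n\mathcal V\to2\int\sigma^4\alpha$.

**(a)** Now also $k^{-1}\sum_l\lambda_l^2\epsilon_l\to0$ in $L^1$. By Chebyshev's sum inequality, $K\sum_l\lambda_l^2\epsilon_l$ bounds both the variance of the noise-dependent part for $A_b$ and the change in $j_b$ when $h$ is set to zero. The noise cumulants thus drop out, and (3.1) holds up to $o_{\mathbb P}(1)$.

Next, $\operatorname{diag}(\delta_i/(c\delta_i+4h))\le R_b\le1/c$. Setting $h=0$ therefore changes $\Psi$ by at most

$$Kn\sum_i\Phi_i^2U_i^{-1}(1\wedge h/U_i)=o_{\mathbb P}(n^2).$$

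At $h=0$, we have $m_b=k^{-1}\sum_i2/\delta_i$ and

$$j_b=c_{s_b}^{-2}\Big(\sum_i\frac4{\delta_i^2}+\sum_i\frac2{\delta_i\delta_{i+1}}-km_b^2\Big).$$

The law of large numbers and Riemann approximation give

$$j/n\to2\mathcal I,\qquad \bar m\to\mathcal M,\qquad \Psi/n^2\to\varkappa\mathcal J\Pi .$$

**(b)** Here $g_1\sim\log(1/h)$ and $g_2\sim1/h$. So $\eta_n^*\sim1/n$, the condition in Theorem 3.1(3) holds, and the terms containing $\bar m$ vanish in the limit. It remains to compute $\Psi$ and $j$ at $h=\bar\eta_n$.

In a block, put $\Sigma=cD_b+hL$ with $c=c_{s_b}$. Call $i$ short if $U_i\le\sqrt h$. Obtain $\Sigma'$ from $\Sigma$ by deleting each entry $(i,i+1)$, and its transpose, unless both indices are short.

The form $x^T\Sigma'x$ is at least $c\sum_i\delta_ix_i^2$ plus the sum of $hx_i^2$ over the end points of the connected components of $\Sigma'$. If $i+1$ is not short, then

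$$2h|x_ix_{i+1}|\le h^{1/4}(hx_i^2+U_{i+1}x_{i+1}^2).$$

The case where $i$ is not short is symmetric. Hence $\Sigma=(1+O(h^{1/4}))\Sigma'$ in the order of quadratic forms. Both $F_b^TR_bF_b=n\dot\mu^T\Sigma^{-1}\dot\mu$ and $\operatorname{tr}R_b^2\Lambda_b^2=\operatorname{tr}(\Sigma^{-1}L)^2$ are monotone in $\Sigma$. So we may replace $\Sigma$ by $\Sigma'$.

An index in a component of length at least two has a short neighbor. This event has probability at most $2\sqrt h$ and is independent of its own $U_i$. By the upper bounds of Lemma A.2, such components are negligible.

The cross terms between components in the trace are at most $K\sum_iw_iw_{i+1}=O_{\mathbb P}(ng_1^2)$. Also $\sum_bkm_b^2=O_{\mathbb P}(ng_1^2+ng_2/k)$. Therefore

$$
\Psi=n\sum_b\sum_{i\in\mathcal B_b}\frac{\dot\mu_i\dot\mu_i^T}{c_{s_b}\delta_i+2h}+o_{\mathbb P}(n^2g_1),\qquad j=\sum_b\sum_{i\in\mathcal B_b}\frac4{(c_{s_b}\delta_i+2h)^2}+o_{\mathbb P}(ng_2).
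$$

By (A.3) and Doob's inequality, each summand may be replaced by its mean given $\mathcal F$ and the earlier durations. For $j$, this step uses $na_n\to\infty$. Uniformly for $x$ in compact subsets of $(0,\infty)$,

$$\mathbb E(xU+2h)^{-1}\sim\frac{\log(1/h)}x,\qquad \mathbb E(xU+2h)^{-2}\sim\frac1{2xh}.$$

We obtain $\Psi\sim n^2\log(1/h)\mathcal J\Pi$ and $j\sim2n\mathcal J/h$, and (b) follows. ∎

## A.7 Proofs related to the tests

*Proof of Theorem 4.1.* Part 1 follows from the first claim of Lemma A.4 and from (A.4), with $h=\eta_n$, under both hypotheses. Neither uses (D).

For part 2, condition on the design and treat the whole sample as one block. Put $H=\Gamma^T\operatorname{diag}(\bar c_i)^{-1}\Gamma$, and let $\xi'$ be an independent copy of $\xi$. The chi-square divergence of the alternative from the null satisfies

$$1+\chi^2=\mathbb E\exp(\eta\,\xi^TH\xi').$$

Suppose that $\mathbb Ee^{t\xi_1}\le e^{s^2t^2/2}$ for all $t$. Applying this bound first to $\xi$ and then to $\xi'$ replaces both by $N(0,s^2)$ vectors. Hence, when $s^2\eta\|H\|<1$,

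$$1+\chi^2\le\det(1-s^4\eta^2H^2)^{-1/2}.$$

For $K'$ large, on the event $\min_{i\le Kn}U_i\ge K'\eta$ we have $s^2\eta\|H\|\le1/2$, and so

$$\log(1+\chi^2)\le K\sum_i\frac{\eta^2}{(U_i+\eta)^2}.$$

The right side has mean at most $KI_n(\eta)$. The event has probability at least $(1-KI_n(\eta)/n)^{Kn}$.

If $I_n(\eta)\to0$, then $\chi^2\to0$ in probability. If $I_n(\eta)$ is bounded, then $\chi^2$ is bounded on a design event whose probability is bounded below. Given the design, the sum of the two errors is at least $\max\{1-\sqrt{\chi^2},\,1/(2+2\chi^2)\}$. Both claims follow. ∎

*Proof of Theorem 4.2.* Part 2 follows from Lemma A.6. In parts 1 and 3, that lemma shows that $\mathbb P(\hat h>\kappa_nh_0)\to0$.

Fix one of the boundedly many values of $h=\kappa_nh_0$. The event that it is selected is design-measurable, so its indicator can serve as $\mathcal Z_n$ in Lemma A.7. We have $h\to0$ and $I_n(h)\to\infty$.

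Under $\mathcal H_0$, the conditional variance of $\zeta_b^\circ(A_b)$ is $2c_{s_b}^2\operatorname{tr}A_b^2$. By (A.5), the replacements of Section A.5 and Lemma A.7, $\mathcal T_n\to\mathcal N$ in law, provided that $\sum_b\operatorname{tr}A_b^2/(ng_2)$ is bounded away from zero in probability.

To check this, note that the eigenvalues with $h\lambda_l>M$ contribute at most

$$Kh^{-2}\#\{i:U_i\le Kh/M\}$$

to $j$. By (D), this has mean at most $KM^{-\gamma}ng_2$. The other eigenvalues contribute at most $(K+M)^2\sum_b\operatorname{tr}A_b^2$. Since $j\asymp ng_2$, the required bound follows on taking $M$ large.

In part 3, Section A.6(a) shows that the squared denominator of $\mathcal T_n$ and the total conditional variance of its numerator are both $4n\mathcal I+o_{\mathbb P}(n)$. The numerator is centered at $\eta j=2x\sqrt n\,\mathcal I+o_{\mathbb P}(\sqrt n)$. Hence $\mathcal T_n\to\mathcal N+x\sqrt{\mathcal I}$ stably. ∎

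## A.8 Proof of Theorem 5.1

Given the design, the returns multiplied by $\sqrt n$ are Gaussian, with mean $\sqrt n\,\mu(\theta_0)$ and covariance

$$\Sigma=\operatorname{diag}(\bar c_i\delta_i)+\eta L .$$

Here $L$ has size $N$. For a change $\dot\Sigma$ of the covariance, put $\mathsf M=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$. Let $\mathsf v$ be $\Sigma^{-1/2}$ times the change of the mean.

**Part 1.** If $\dot\Sigma\ge0$, the Kullback–Leibler divergence is at most $\|\mathsf M\|_F^2/4+|\mathsf v|^2/2$.

By (D), $\min_{i\le Kn}U_i\ge\varepsilon\eta_n^*$ outside an event of probability at most $K\varepsilon^\gamma$. Therefore

$$\sum_i(U_i+\eta)^{-2}=O_{\mathbb P}(ng_2(\bar\eta_n)),\qquad \sum_i\frac{\Phi_i^2}{U_i+\eta}=O_{\mathbb P}(ng_1(\bar\eta_n)).$$

Increase $c$, one coordinate of $\theta_0$, or $\eta$ by the inverse of its rate. By the upper bounds of Lemma A.2, the conditional divergence is $O_{\mathbb P}(1)$ in each case. This excludes consistent tests.

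**Parts 2 and 3.** Take $h=\eta$, where either $I_n(\eta)\to\infty$, or $\mathbb EU^{-2}<\infty$ and $\eta=x/\sqrt n$. In both cases, $\max_iw_i=o_{\mathbb P}(\sqrt{ng_2})$.

*Step 1: the local family.* For a block with $c=c_t$ and $\delta_i=\alpha_tU_i$, define

$$p_n(t)=\frac{k\alpha_t}{\mathbb E\operatorname{tr}R^2},\qquad \mathsf m_n(t)=\frac{\mathbb E\operatorname{tr}R^2\Lambda}{\mathbb E\operatorname{tr}R^2}.$$

Then $p_n\asymp1$ and $\mathsf m_n\le K\sqrt{g_2}$. Their logarithms are Lipschitz uniformly in $n$, because the eigenvalues scale as $1/\alpha_t$. Put

$$
c^u=c+\frac1{\sqrt n}\Big(u_1p_n-\frac{u_3\mathsf m_n}{\sqrt{g_2}}\Big),\qquad \theta^u=\theta_0+\frac{u_2}{r_h},\qquad \eta^u=\eta+\frac{u_3}{\sqrt{ng_2}} .
$$

For bounded $u$ with $\eta^u\ge0$, Lemma A.2 gives $\|\mathsf M\|=o_{\mathbb P}(1)$ and $\|\mathsf M\|_F+|\mathsf v|=O_{\mathbb P}(1)$. It also shows that the nonlinear part of $\mathsf v$ is negligible.

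With $G$ the standardized data, the log-likelihood ratio is thus

$$\mathsf v^TG+\tfrac12(G^T\mathsf MG-\operatorname{tr}\mathsf M)-\tfrac12\big(|\mathsf v|^2+\tfrac12\|\mathsf M\|_F^2\big)+o_{\mathbb P}(1).$$

Given the design, the first two terms are asymptotically normal with variance $|\mathsf v|^2+\frac12\|\mathsf M\|_F^2$. This variance is the information.

*Step 2: blocking loses no information.* We use polynomial approximation of the inverse of a band matrix, as in Demko, Moss and Smith (1984). Put $\mathsf w=\operatorname{diag}(w_i)$ and $\mathsf T=\mathsf w^{1/2}\Sigma\mathsf w^{1/2}$.

With probability tending to one, each $i$ lies within $K\log n$ of an index $i'$ with $U_{i'}\ge1/2$. For a vector $f$, we then have

$$\eta f_i^2\le2\eta f_{i'}^2+K\eta\log n\sum_l(f_l-f_{l-1})^2,$$

where the sum runs between $i$ and $i'$. Summing over $i$ shows that the spectrum of $\mathsf T$ lies in $[(K\log^2n)^{-1},K]$. The same holds for the principal submatrix $\mathsf T'$ on the blocks. We pad $\mathsf T'^{-1}$ with zeros.

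Truncate the Neumann series of both inverses after $\log^5n$ terms. Since the matrices are tridiagonal, $\mathsf T^{-1}-\mathsf T'^{-1}$ equals, up to $O(n^{-10})$, a matrix of norm at most $K\log^2n$ supported on the indices within $\log^5n$ of an index outside the blocks. As $N=n\mathcal A+O_{\mathbb P}(\sqrt n)$, these indices lie in a deterministic set of size $O(n^{2/3})$, with probability tending to one.

Put $\mathsf G=\mathsf w^{1/2}\dot\Sigma\mathsf w^{1/2}$ and $\mathsf f=\sqrt n\,\mathsf w^{1/2}\dot\mu\,u_2/r_h$. Each row of $\mathsf G$ and each entry of $\mathsf f$ has expected squared norm at most $K/n$. The information is, up to $o_{\mathbb P}(1)$,

$$\tfrac12\operatorname{tr}(\mathsf T^{-1}\mathsf G)^2+\mathsf f^T\mathsf T^{-1}\mathsf f .$$

Replacing $\mathsf T$ by $\mathsf T'$ changes it by $O_{\mathbb P}(n^{-1/6}\log^4n)$. We may therefore compute it block by block.

*Step 3: the information in the blocks.* Removing the $i$-th interval from $\Gamma_b^T\Gamma_b$ is a rank-one perturbation with trace $2/\delta_i$. By interlacing, $\operatorname{tr}\psi(\Gamma_b^T\Gamma_b)$ changes by at most the smaller of the total variation of $\psi$ and $2\operatorname{Lip}(\psi)/\delta_i$.

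Thus $\operatorname{tr}R_b^2$ changes by at most $K$, and $\operatorname{tr}R_b^2\Lambda_b$ by at most $Kw_i$. Freezing $\alpha$ on a block changes the eigenvalues by factors $1+O(k/n)$. The Efron–Stein inequality then gives, on $\Omega_n$,

$$
\mathbb E\big(m_b-\mathsf m_n(s_b)\big)^2\le\frac{Kg_2}k,\qquad \mathbb E\Big(\frac{n\tau_b}{\operatorname{tr}R_b^2}-p_n(s_b)\Big)^2\le\frac Kk .
$$

Up to errors whose squared Frobenius norms sum to $o_{\mathbb P}(1)$, the normalized change of covariance in block $b$ is therefore

$$R_b\Big(\frac{u_1\sqrt n\,\tau_b}{\operatorname{tr}R_b^2}+\frac{u_3(\Lambda_b-m_b)}{\sqrt{ng_2}}\Big).$$

Its two terms are orthogonal, because $\operatorname{tr}A_b=0$. The information is consequently $u^T\mathbf I_nu+o_{\mathbb P}(1)$, where

$$\mathbf I_n=\operatorname{diag}\Big(\frac{n\mathcal V}4,\ \frac\Psi{r_h^2},\ \frac j{2ng_2}\Big).$$

Both $\mathbf I_n$ and its inverse are tight. The same estimates give $\int p_n=n\mathcal V/2+o_{\mathbb P}(1)$ and $\int\mathsf m_n=\bar m+o_{\mathbb P}(\sqrt{g_2})$.

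*Step 4: conclusion.* In part 2, $\mathbf r_n(\vartheta^u-\vartheta_n)=\mathbf D_nu$, where

$$\mathbf D_nu=\Big(u_1\int p_n-\frac{u_3}{\sqrt{g_2}}\int\mathsf m_n,\ u_2,\ u_3\Big).$$

By (3.1), $\mathbf D_n\mathbf I_n^{-1}\mathbf D_n^T=\mathbf V_n+o_{\mathbb P}(1)$.

Along subsequences, $\mathbf D_n\to\mathbf D$ with $\mathbf D$ invertible, and $\mathbf I_n\to\mathbf I$ in law with $\mathbf I$ positive definite. The family is then locally asymptotically mixed normal with information $\mathbf I$. For such a family, the local asymptotic minimax risk for estimating $\mathbf Du$ under a symmetric quasi-convex loss is at least $\mathbb E\ell(\mathbf D\mathbf I^{-1/2}\mathcal N)$ (Jeganathan, 1983; Le Cam and Yang, 2000, Chapter 6). This is the claimed inequality.

The proofs of Theorems 3.1 and 4.2 apply unchanged along these local sequences, since $\theta^u\to\theta_0$ and the functions $c^u\to c$ are uniformly Lipschitz. This gives equality for $\hat\vartheta$, and the level of our test in part 3.

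Finally, in part 3 take $u=(0,0,-x\sqrt{g_2})$. Then $\eta^u=0$ and $c^u=c+xn^{-1/2}\mathsf m_n$, which is a permitted null sequence. By Section A.6(a), $u^T\mathbf I_nu=x^2j/(2n)\to x^2\mathcal I$. The log-likelihood ratio between this null and the alternative is thus asymptotically $N(-x^2\mathcal I/2,\,x^2\mathcal I)$. The Neyman–Pearson lemma gives the bound on the power. ∎
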